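\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{Hybrid Feedback Optimization Has a Better Minimax Rate than Linearization or Probing Alone for Smooth Plants with Heavy-Tailed Amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study feedback optimization of the long-run mean cost of a randomly forced nonlinear plant that can amplify perturbations. Instead of uniform contraction, we assume that the running product of a smooth upper bound on the state Jacobian has a bounded $\kappa$-th moment, $0<\kappa<2$. The plant has $s$ bounded derivatives, and its mean cost settles exponentially to a strongly convex function with $\beta$ bounded derivatives, $2\le\beta\le s$. We design a hybrid controller whose combination weight depends on the amplification along the measured trajectory. For a fixed number of inputs, its error after $T$ steps is at most $T^{-(\beta-1)/(2\beta-\kappa)}$ up to logarithmic factors. On plant classes with box constraints and sufficiently permissive constants, this rate is minimax optimal, even among controllers that know the model and record the forcing. It is polynomially better than the minimax rates for model derivatives alone, for noisy cost measurements alone, and for both collected on independent trajectories. A second controller takes from the model only the scalar Jacobian bound. Its exponent is also minimax optimal for its information, and tends to the exact-model exponent as $s\to\infty$.
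\end{abstract}

\section{Introduction}

Feedback optimization (FO) steers a plant toward its best operating point by placing an optimization algorithm in the control loop \cite{hauswirth}. Sequential feedback optimization (SFO) obtains the required sensitivity from linearizations at the measured state, which makes it practical for wind farm flow models \cite{sfo}. Huang and Grammatico have recently blended the SFO direction with least-squares and extremum seeking corrections \cite{hsfo}, and have extended SFO to random inflow \cite{s2fo}.

These works leave open whether a hybrid controller can be provably better than both of its ingredients. In \cite{hsfo}, the correction is analyzed as a summable disturbance, and its benefit is observed in simulations. Moreover, all three analyses assume uniform contraction, which excludes flows that occasionally amplify small perturbations. In such a plant the sensitivity of a trajectory involves products of random Jacobians. It can have power-law tails \cite{kesten}, and it can be very large even where the mean cost is smooth \cite{metz}. We show that in this regime hybridization changes the order of convergence.

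Earlier approaches fall into three groups. Derivative-based methods handle heavy tails by clipping. When the gradient samples have a moment of order $\kappa\in(1,2)$, they locate the minimizer of a strongly convex cost at the rate $T^{-(1-1/\kappa)}$ \cite{zhang}. Probing methods, such as extremum seeking control (ESC) \cite{ariyur}, use only cost measurements. Their optimal rate for a noisy static cost with $\beta$ derivatives is $T^{-(\beta-1)/(2\beta)}$ \cite{polyak}. Hybrid methods take a convex combination of the two directions, with weights based on time or model accuracy \cite{hsfo,he}, or on empirical variance and bias \cite{parmas,suh}. Related formulas for diffusions transfer part of a pathwise derivative to a known noise density \cite{fournie,ni}. To our knowledge, none of these works proves that a hybrid method has a better minimax exponent than both ingredients.

We propose an amplification-weighted scheme, called A-SFO. A scalar recursion along the measured trajectory estimates how strongly perturbations have been amplified, and hence over which input range the linearization is valid. This number determines how each measurement is used. The variant A-SFO-D uses it to weight exact model derivatives against a probing estimate. The variant A-SFO-G uses it to match measurements with dither amplitudes, and needs only an upper bound on the local gain.

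Our contributions concern smooth plants with a $\kappa$-th moment bound on the amplification and a smooth, strongly convex, exponentially settling mean cost (Assumptions~\ref{ass:system}--\ref{ass:cost}). First, we prove convergence rates for both variants, with no residual neighborhood. Second, for box constraints and sufficiently permissive class constants, we prove lower bounds that match up to logarithmic factors. In the minimax sense, A-SFO-D is as fast as any controller with a perfect model and a record of the inflow, and polynomially faster than any controller that uses only one of the two ingredients. Third, we find the minimax exponent for controllers that have only the gain bound and the measured cost. For very smooth plants, it is nearly that of a perfect model.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k,w_k),\qquad y_k=J(x_k,u_k,w_k)+e_k,
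\end{equation}
with state $x_k\in\mathbb R^{n_x}$, input $u_k\in\mathbb R^p$ and measured cost $y_k\in\mathbb R$. The output map is absorbed into $J$. The inflow $(w_k)$ is an exogenous time-homogeneous Markov chain with unknown law, and $(e_k)$ is an independent sequence of i.i.d.\ standard Gaussian variables. Set points belong to a convex compact set $\U$. To leave room for probing, we allow inputs in $\U^+:=\U+[-1,1]^p$. The amplitudes that we actually use tend to zero as the horizon grows.

\begin{assum}\label{ass:system}
There are constants $M\ge1$, $\rho\in(0,1)$, $\kappa\in(0,2)$, an integer $s\ge2$, and a \emph{gain bound} $a(x,u,w)\ge\|\nabla_xf(x,u,w)\|$ with the following properties.
\begin{enumerate}
\item[(i)] The maps $f,J,a$ are measurable and of class $C^s$ in $(x,u)$. For all $x$, $w$ and $u\in\U^+$, the values of $J,a$ and the derivatives of $f,J,a$ of orders $1,\dots,s$ are bounded by $M$.
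\item[(ii)] Let $a_k:=a(x_k,u_k,w_k)$. For every constant input in $\U^+$, every $(x_0,w_0)$ and every $t\ge1$,
\[
\E\big[(a_0a_1\cdots a_{t-1})^\kappa\big]\le M .
\]
\item[(iii)] There is a function $F$ such that, for every constant input $u\in\U^+$, every $(x_0,w_0)$ and every $t\ge0$,
\[
|\E J(x_t,u,w_t)-F(u)|\le M\rho^t .
\]
\end{enumerate}
\end{assum}

A uniform contraction with factor $\rho_f$ satisfies (ii) with $a\equiv\rho_f$ for every $\kappa$. Condition (ii) also admits arbitrarily large amplification: it only limits the probability of a factor $\Lambda$ to $M\Lambda^{-\kappa}$.

A gain bound can come from an inexact model. Suppose that $\E[\|\nabla_xf(x,u,w_1)\|^\kappa\mid w_0]$ is uniformly smaller than one. Let $\hat A(x,u,w)$ be a model Jacobian with $s$ bounded derivatives and $\|\hat A-\nabla_xf\|\le\epsilon$. Mollifying the operator norm gives a smooth function $\mathcal N$ with $\|A\|\le\mathcal N(A)\le\|A\|+\epsilon$. Then $a:=\mathcal N(\hat A)+\epsilon$ lies between $\|\nabla_xf\|$ and $\|\nabla_xf\|+3\epsilon$. For $\epsilon$ below a fixed threshold, its conditional $\kappa$-th moment is at most one, so (ii) holds after enlarging $M$.

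\begin{assum}\label{ass:cost}
For an integer $\beta$ with $2\le\beta\le s$, the mean cost $F$ is of class $C^\beta$ on $\U^+$, with derivatives of orders $1,\dots,\beta$ bounded by $M$. It is $\mu$-strongly convex on $\U$.
\end{assum}

The goal is to find $u^\ast:=\arg\min_{u\in\U}F(u)$. A controller knows the horizon $T$, the set $\U$ and the constants in the two assumptions. It chooses $u_k$ from its observations before time $k$ and its own randomness, cannot reset the plant, and returns a set point $\hat u_T$ after $T$ steps. We compare six information patterns.
\begin{itemize}
\item \textsf{probe}: the controller observes $y_k$.
\item \textsf{lin}: it observes $x_k$, $a_k$ and the derivatives of $f,J,a$ of orders $1,\dots,s$ at $(x_k,u_k,w_k)$.
\item \textsf{split}: it runs two independent copies of the plant, one with \textsf{probe} data and one with \textsf{lin} data.
\item \textsf{hyb}: it observes both kinds of data on one plant.
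\item \textsf{gain}: it observes the two numbers $y_k$ and $a_k$.
\item \textsf{full}: it knows the functions $f,J,a$ and observes $(x_k,w_k,y_k)$.
\end{itemize}
ESC belongs to \textsf{probe}. The SFO direction of \cite{sfo,s2fo} is a function of the first derivatives of $f$ and $J$, so it belongs to \textsf{lin}. A \textsf{full} controller can replay the recorded inflow under any input sequence at no cost.

\section{Amplification-Weighted SFO Design}\label{sec:design}

The controller works in episodes of $L+1$ steps, during which the input is held at a value $v$. Set
\[
L:=\Big\lceil\frac{2\log T}{\log(1/\rho)}\Big\rceil,\qquad \eta:=L^{-\max\{1,1/\kappa\}},
\]
and number the steps of an episode $0,\dots,L$. For a fixed initial state and inflow path, the final cost $Y(v):=J(x_L,v,w_L)$ is a $C^s$ function of $v$. We measure $y:=Y(v)+e_L$. The \emph{amplification} of the episode is
\begin{equation}\label{eq:R}
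R(v):=\sum_{k=0}^Lr_k,\qquad r_0:=1,\quad r_{k+1}:=1+(a_k+\eta)r_k .
\end{equation}

Let $\chi$ be a smooth nonincreasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The dither $\xi$ is uniform on $[-1,1]^p$. Following the kernel method of \cite{polyak}, we fix a polynomial $W(\xi)=Q(\xi)\prod_i(1-\xi_i^2)$ such that
\begin{equation}\label{eq:kernel}
\E[P(\xi)W(\xi)]=P(0)\quad\text{for all polynomials $P$ of degree at most $s$}.
\end{equation}
Such a $Q$ exists by the Riesz representation theorem for the inner product with weight $\prod_i(1-\xi_i^2)$. The demodulation signal is $K(\xi):=-\nabla W(\xi)$. We write $\bar u$ for the current set point.

\textbf{A-SFO-D (A-SFO with exact derivatives).} Apply $v=\bar u+\delta\xi$ with $\delta:=T^{-1/(2\beta-\kappa)}$. Define the weight $\lambda(v):=1-\chi(\delta R(v))$ and the direction
\begin{equation}\label{eq:dD}
d:=(1-\lambda)\,W(\xi)\nabla Y+\lambda\,\frac{yK(\xi)}{\delta}-y\,W(\xi)\nabla\lambda ,
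\end{equation}
where $\lambda$, $\nabla\lambda$ and $\nabla Y$ are evaluated at $v$. The first two terms are a convex combination of a model-based and a probing estimate. The third removes the bias caused by the dependence of the weight on the trajectory.

Both gradients follow by the chain rule from the sequential linearization $S_0=0$, $S_{k+1}=\nabla_xf\,S_k+\nabla_uf$, together with the gradients of $J$ and $a$ at the visited points. This recursion replaces the matrix $(I-\nabla_xf)^{-1}\nabla_uf$ of \cite{sfo}, which need not exist here.

\textbf{A-SFO-G (A-SFO with a gain bound).} Define
\begin{equation}\label{eq:nu}
\bar\kappa:=\min\Big\{\kappa,\frac{2s}{s+1}\Big\},\qquad \nu:=\bar\kappa\,\frac{s-\beta}{s-\bar\kappa}.
\end{equation}
With $\delta:=T^{-1/(2\beta-\nu)}$, this variant uses the amplitudes
\begin{equation}\label{eq:levels}
\delta_j:=\delta\,2^{(\ell-j)(s-\bar\kappa)/(s-1)},\quad j=0,\dots,\ell,\qquad
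\ell:=\Big\lfloor\frac{s-\beta}{s-\bar\kappa}\log_2\frac1\delta\Big\rfloor .
\end{equation}
Let $\chi_{-1}:=0$, $\chi_j:=\chi(2^{-j}R)$ for $0\le j<\ell$, and $\chi_\ell:=1$. The weights $\lambda_j:=\chi_j-\chi_{j-1}$ are nonnegative and sum to one. Draw $j$ uniformly from $\{0,\dots,\ell\}$, apply $v=\bar u+\delta_j\xi$, and set
\begin{equation}\label{eq:dG}
d:=(\ell+1)\,\lambda_j(v)\,\frac{yK(\xi)}{\delta_j}.
\end{equation}
An episode thus counts only if its amplification matches the amplitude that was drawn. Calm episodes depend smoothly on the input and tolerate a large dither. Strongly amplified episodes require a small dither, but they are rare and therefore add little noise.

\begin{algorithm}[ht]
\caption{Amplification-Weighted Sequential Feedback Optimization (A-SFO)}\label{alg}
\textbf{Given:} horizon $T$, initial set point $\bar u_1\in\U$, and $N:=\lfloor T/(L+1)\rfloor$.\\
\textbf{For $i=1,\dots,N$}
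\begin{enumerate}
\item Draw a fresh dither $\xi$ and, for A-SFO-G, a fresh level $j$.
\item Hold the resulting input $v$ for $L+1$ steps, compute $R$ by \eqref{eq:R}, and record $y$.
\item Form $d_i$ by \eqref{eq:dD} for \textbf{A-SFO-D}, or by \eqref{eq:dG} for \textbf{A-SFO-G}.
\item Set $\bar u_{i+1}=\mathrm{proj}_{\U}(\bar u_i-\alpha_id_i)$ with $\alpha_i:=2/(\mu(i+1))$.
\end{enumerate}
\textbf{Return} $\hat u_T:=\bar u_{N+1}$.
\end{algorithm}

\emph{Relation to existing methods.} The convex combination in \eqref{eq:dD} comes from \cite{hsfo,he,parmas,suh}. Splitting a random cost into a part that is differentiated and a part that is integrated by parts is the localization idea of \cite{fournie}, and the path-kernel formula \cite{ni} also permits a path-dependent split. Those formulas use a known Gaussian noise, whereas here the inflow law is unknown and may be singular. The resulting balance of bias and variance has the form familiar from finite differences with common random numbers \cite{lecuyer}. These require two runs under the same inflow, while A-SFO uses each inflow path once.

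\section{Convergence Analysis}\label{sec:conv}

We write $A\lesssim B$ if $A\le C(\log T)^CB$ for all large $T$, where $C$ depends only on $\U$ and the constants in Assumptions~\ref{ass:system}--\ref{ass:cost}. The symbol $D^m$ denotes the $m$-th derivative with respect to $v$. All exponents are expressed through
\[
\gamma(z):=\frac{\beta-1}{2\beta-z},\qquad 0\le z<2 .
\]

\subsection{Auxiliary lemmas}

In the next two lemmas, expectations are conditional on the past at the start of an episode, including the current state and inflow. The first lemma shows that the cost and the amplification itself both vary on the input scale $1/R$.

\begin{lem}\label{lem:amp}
Let Assumption~\ref{ass:system} hold. For all $v\in\U^+$ we have $\E R(v)^\kappa\lesssim1$. Moreover, for every inflow path, every $\Lambda>0$ and $1\le m\le s$,
\[
\|D^mY\|\lesssim R^m,\qquad \|D^m[\chi(R/\Lambda)]\|\lesssim R^m\,\one\{\Lambda\le R\le2\Lambda\}.
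\]
\end{lem}
The proof is in Appendix~\ref{app:amp}.

\begin{lem}\label{lem:dir}
Let Assumptions~\ref{ass:system}--\ref{ass:cost} hold. Both variants apply inputs in $\U^+$ and satisfy $\|\E d-\nabla F(\bar u)\|\lesssim\delta^{\beta-1}$. Moreover,
\begin{enumerate}
\item[(i)] (A-SFO-D) $\E\|d\|^2\lesssim\delta^{\kappa-2}$;
\item[(ii)] (A-SFO-G) $\E\|d\|^2\lesssim\delta^{\nu-2}$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:dir}. For comparison, plain probing with amplitude $\delta$ has the same bias bound and a second moment of order $\delta^{-2}$.

\subsection{Main convergence result for A-SFO}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:system}--\ref{ass:cost} hold. The output of Algorithm~\ref{alg} satisfies
\[
\big(\E\|\hat u_T-u^\ast\|^2\big)^{1/2}\lesssim
\begin{cases}
T^{-\gamma(\kappa)}&\text{for A-SFO-D},\\
T^{-\gamma(\nu)}&\text{for A-SFO-G},
\end{cases}
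\]
with $\nu$ as in \eqref{eq:nu}.
\end{thm}

Wind farm objectives are generally nonconvex. After a coarse initial search, convexity is needed only near the global minimizers.

\begin{cor}\label{cor:nonconvex}
Let $\U^\ast$ be the set of minimizers of $F$ on $\U$. Keep Assumptions~\ref{ass:system}--\ref{ass:cost}, but replace strong convexity on $\U$ by the following conditions, with a known $r>0$: $F(u)-\min_\U F\ge\frac\mu2\operatorname{dist}(u,\U^\ast)^2$ on $\U$, and $F$ is $\mu$-strongly convex on the part of $\U$ within distance $r$ of each minimizer. Then a grid search followed by Algorithm~\ref{alg} attains the rates of Theorem~\ref{thm:upper} for $\E\operatorname{dist}(\hat u_T,\U^\ast)$, with constants that also depend on $r$.
\end{cor}
Both statements are proved in Appendix~\ref{app:upper}.

\subsection{Minimax optimality}

For each information pattern, let
\[
\mathcal E_T:=\inf_{\text{controllers}}\ \sup_{\text{plants}}\ \E\|\hat u_T-u^\ast\| .
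\]
The supremum runs over all $(f,J,a)$, inflow laws and initial conditions that satisfy Assumptions~\ref{ass:system}--\ref{ass:cost} with given constants.

\begin{thm}\label{thm:lower}
Fix $p\ge1$, $\kappa\in(0,2)$ and integers $2\le\beta\le s$. Let $\U=[-1,1]^p$ and $0<\mu\le1/2$. There exist $M_0$ and $\rho_0<1$ such that, for all $M\ge M_0$ and $\rho\in[\rho_0,1)$, some $c_\ast>0$ and all large $T$,
\[
c_\ast T^{-\gamma^\ast}\le\mathcal E_T\lesssim T^{-\gamma^\ast},
\qquad
\gamma^\ast=
\begin{cases}
\gamma(0)&\text{for \textsf{probe}},\\
1-1/\kappa&\text{for \textsf{lin}, if $\kappa>1$},\\
\max\{\gamma(0),\,1-1/\kappa\}&\text{for \textsf{split}},\\
\gamma(\nu)&\text{for \textsf{gain}},\\
\gamma(\kappa)&\text{for \textsf{hyb} and \textsf{full}}.
\end{cases}
\]
If $\kappa\le1$, then for every $\gamma'>0$ there are $M$, $\rho$ and $c_\ast>0$ such that $\mathcal E_T\ge c_\ast T^{-\gamma'}$ for \textsf{lin} and all large $T$.
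\end{thm}

The proof is in Appendix~\ref{app:lower}. The first two exponents agree with those of static problems \cite{polyak,zhang}; the point is that they remain lower bounds within one class of dynamical plants. We have $\gamma(\kappa)>\gamma(0)$ and
\[
\gamma(\kappa)-\Big(1-\frac1\kappa\Big)=\frac{(2-\kappa)(\beta-\kappa)}{\kappa(2\beta-\kappa)}>0 .
\]
Hence A-SFO-D has a strictly better exponent than both ingredients for every $\kappa\in(0,2)$. The bound for \textsf{split} identifies the source of the gain: derivatives and measurements must refer to the same trajectory. Forming the two estimates on independent trajectories, as in \cite{suh}, cannot improve on the better exponent, however they are combined.

For \textsf{gain}, we have $\nu>0$ exactly when $s>\beta$. A gain bound therefore improves the probing exponent exactly when the plant is smoother than its mean cost is known to be. Furthermore, $\nu\to\kappa$ as $s\to\infty$.

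\section{Comparison of the Rates}

Table~\ref{tab} evaluates Theorem~\ref{thm:lower} for a twice differentiable mean cost and a plant with four derivatives. The entries come from the theorem, and no simulations are reported. For $\kappa=4/3$, exact derivatives and probing each need $\varepsilon^{-4}$ steps to reach accuracy $\varepsilon$, up to logarithms. Together they need $\varepsilon^{-8/3}$ steps, and probing with only a gain bound needs $\varepsilon^{-3}$.

\begin{table}[ht]
\centering
\caption{Power of $1/\varepsilon$ in the minimax number of plant steps, for $\beta=2$ and $s=4$.}\label{tab}
\begin{tabular}{c|ccccc}
$\kappa$&\textsf{probe}&\textsf{lin}&\textsf{split}&\textsf{gain}&\textsf{hyb}, \textsf{full}\\\hline
$1$&$4$&unbounded over $(M,\rho)$&$4$&$10/3$&$3$\\
$4/3$&$4$&$4$&$4$&$3$&$8/3$\\
$3/2$&$4$&$3$&$3$&$14/5$&$5/2$
\end{tabular}
\end{table}

\section{Conclusion}

For smooth plants with heavy-tailed amplification and a smooth, strongly convex, exponentially settling mean cost, we have determined the minimax rate of hybrid feedback optimization up to logarithmic factors. It is polynomially better than the rates of linearization and of probing. It is attained by letting the amplification along the trajectory set the combination weight.

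The results concern long horizons and a fixed number of inputs. The constants and logarithmic factors have not been optimized, and the analysis does not address the deterministic early transient simulated in \cite{hsfo}. Natural next steps are tuning without knowledge of $\kappa$ and testing the moment condition on wind farm flow models.

\appendices

\section{Preliminary bounds}\label{app:prelim}

For a bounded function $\varphi$ on $\U^+$, $u\in\U$ and $0<\delta\le1$, define
\[
G_\delta\varphi(u):=\delta^{-1}\,\E[\varphi(u+\delta\xi)K(\xi)] .
\]
Since $W$ vanishes on the boundary of the cube, integration by parts gives, for $\varphi\in C^1$,
\begin{equation}\label{eq:ibp}
G_\delta\varphi(u)=\E[W(\xi)\nabla\varphi(u+\delta\xi)] .
\end{equation}
By \eqref{eq:kernel} and \eqref{eq:ibp}, $G_\delta P=\nabla P$ for polynomials of degree at most $s$. Subtracting the Taylor polynomial of degree $m-1$ at $u$ therefore yields, for $\varphi\in C^m$ and $2\le m\le s$,
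\begin{equation}\label{eq:taylor}
\|G_\delta\varphi(u)-\nabla\varphi(u)\|\le C\delta^{m-1}\sup_{\U^+}\|D^m\varphi\| .
\end{equation}

Let $\bar F(v):=\E Y(v)$, conditionally on the past at the start of the episode. Assumption~\ref{ass:system}(iii) and the Markov property give $|\bar F-F|\le M\rho^L\le MT^{-2}$. Hence $\|G_\delta(\bar F-F)\|\le CT^{-2}/\delta$, and \eqref{eq:taylor} gives
\begin{equation}\label{eq:settle}
\|G_\delta\bar F(u)-\nabla F(u)\|\le C(\delta^{\beta-1}+T^{-1})\qquad\text{for }T^{-1}\le\delta\le1 .
\end{equation}

We also use a standard estimate for biased stochastic gradients.

\begin{lem}\label{lem:sgd}
Let $F$ be $\mu$-strongly convex on $\U$. Suppose that, conditionally on the past, $\|\E d_i-\nabla F(\bar u_i)\|\le B$ and $\E\|d_i\|^2\le V$. Then the update in Algorithm~\ref{alg} satisfies, for $N\ge1$,
\[
\E\|\bar u_{N+1}-u^\ast\|^2\le\frac1{\mu^2}\Big(B^2+\frac{4V}{N+1}\Big).
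\]
\end{lem}

\begin{proof}
Let $\Delta_i:=\E\|\bar u_i-u^\ast\|^2$. Strong convexity and optimality give $\langle\nabla F(u),u-u^\ast\rangle\ge\mu\|u-u^\ast\|^2$ on $\U$. Using the nonexpansiveness of the projection and $2Bz\le\mu z^2+B^2/\mu$, we get
\[
\Delta_{i+1}\le(1-\alpha_i\mu)\Delta_i+\alpha_iB^2/\mu+\alpha_i^2V .
\]
Multiplication by $i(i+1)$ gives $i(i+1)\Delta_{i+1}\le(i-1)i\Delta_i+(2iB^2+4V)/\mu^2$. Summing over $i=1,\dots,N$ proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

By \eqref{eq:R}, $R$ is a sum of at most $(L+1)^2$ products $\Pi_I:=\prod_{k\in I}(a_k+\eta)$, where $I\subseteq\{0,\dots,L-1\}$ is a possibly empty interval.

\emph{Step 1 (moment).} Expand
\[
\Pi_I=\sum_{S\subseteq I}\eta^{|S|}\prod_{k\in I\setminus S}a_k .
\]
The set $I\setminus S$ consists of at most $|S|+1$ intervals. Conditioning at their starting times, from the last to the first, and applying Assumption~\ref{ass:system}(ii) bounds the $\kappa$-th moment of $\prod_{k\in I\setminus S}a_k$ by $M^{|S|+1}$.

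For $\kappa\le1$, subadditivity of $z\mapsto z^\kappa$ gives $\E\Pi_I^\kappa\le M(1+M\eta^\kappa)^L$. For $\kappa>1$, Minkowski's inequality gives $\E\Pi_I^\kappa\le M(1+M\eta)^{\kappa L}$. Both bounds are at most $Me^{2M}$ by the choice of $\eta$. Thus $\E R^\kappa\le(L+1)^6Me^{2M}\lesssim1$.

\emph{Step 2 (state derivatives).} Let $z_k:=(x_k,v)$. We show by induction on $m$ that
\begin{equation}\label{eq:Dz}
\|D^mz_k\|\lesssim r_kR^{m-1},\qquad 0\le k\le L,\quad 1\le m\le s .
\end{equation}
For $m=1$, we have $Dx_0=0$ and $\|Dx_{k+1}\|\le a_k\|Dx_k\|+M$, so $\|Dx_k\|\le Mr_k$.

Let $m\ge2$, so that $D^mz_k=(D^mx_k,0)$. By Fa\`a di Bruno's formula, $D^mx_{k+1}-\nabla_xf\,D^mx_k$ is a finite sum of terms $\nabla^bf[D^{m_1}z_k,\dots,D^{m_b}z_k]$ with $b\ge2$ and $m_1+\dots+m_b=m$. By the induction hypothesis and $r_k\le R$, each has norm $\lesssim r_k^bR^{m-b}\le r_k^2R^{m-2}$. Dividing by $r_{k+1}\ge(a_k+\eta)r_k$ gives
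\[
\frac{\|D^mx_{k+1}\|}{r_{k+1}}-\frac{\|D^mx_k\|}{r_k}\lesssim\eta^{-1}r_kR^{m-2}.
\]
Since $D^mx_0=0$, $\sum_kr_k=R$ and $\eta^{-1}\lesssim1$, summation over $k$ proves \eqref{eq:Dz}.

\emph{Step 3 (cost and cutoff).} Let $\varphi(x,u,w)$ have derivatives of orders $1,\dots,s$ of size $\lesssim1$. The same formula and \eqref{eq:Dz} give
\[
\|D^m[\varphi(z_k,w_k)]\|\lesssim r_kR^{m-1}.
\]
The choice $\varphi=J$, $k=L$ proves the bound on $Y$. The choice $\varphi=\log(a+\eta)$, summed over $k\in I$, gives $\|D^m\log\Pi_I\|\lesssim R^m$. Composing with the exponential gives $\|D^m\Pi_I\|\lesssim\Pi_IR^m$, and summing the products gives $\|D^mR\|\lesssim R^{m+1}$.

Finally, $D^m[\chi(R/\Lambda)]$ is a finite sum of terms of norm $\lesssim|\chi^{(b)}(R/\Lambda)|\,(R/\Lambda)^bR^m$ with $1\le b\le m$. These vanish unless $\Lambda\le R\le2\Lambda$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:dir}}\label{app:dir}

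In both variants $T^{-1}\le\delta^{\beta-1}\le\delta\le1$, so the right-hand side of \eqref{eq:settle} is $O(\delta^{\beta-1})$. The dither, the level and $e_L$ are independent of each other and of the inflow. In particular, Lemma~\ref{lem:amp} applies for each fixed value of $v$.

\emph{Part (i).} Averaging \eqref{eq:dD} over $e_L$ gives
\[
W(\xi)\,\nabla[(1-\lambda)Y](v)+\delta^{-1}K(\xi)\,(\lambda Y)(v).
\]
Fix the inflow path and average over $\xi$. By \eqref{eq:ibp}, the result is $G_\delta[(1-\lambda)Y]+G_\delta[\lambda Y]=G_\delta Y$, evaluated at $\bar u$. Hence $\E d=G_\delta\bar F(\bar u)$, and \eqref{eq:settle} bounds the bias.

The first and third terms of \eqref{eq:dD} vanish unless $R\le2/\delta$, and the second vanishes unless $R\ge1/\delta$. Lemma~\ref{lem:amp} thus gives $\|d\|\lesssim(1+|e_L|)\min\{R,2/\delta\}$. Since $\min\{R,2/\delta\}^2\le(2/\delta)^{2-\kappa}R^\kappa$, we obtain $\E\|d\|^2\lesssim\delta^{\kappa-2}$.

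\emph{Part (ii).} Since $R\ge1$, Lemma~\ref{lem:amp} also gives $\E R^{\bar\kappa}\lesssim1$. By \eqref{eq:levels},
\begin{equation}\label{eq:balance}
\delta_j^{s-1}2^{j(s-\bar\kappa)}=\delta^{s-1}2^{\ell(s-\bar\kappa)}\le\delta^{\beta-1},\qquad0\le j\le\ell .
\end{equation}
In particular $\delta=\delta_\ell\le\delta_j\le\delta_0\le1$, so the inputs lie in $\U^+$.

Define $F_j(v):=\E[\lambda_j(v)Y(v)]$. Then $\sum_jF_j=\bar F$ and $\E d=\sum_jG_{\delta_j}F_j(\bar u)$. For $j<\ell$, the weight $\lambda_j$ vanishes where $R>2^{j+1}$. The Leibniz rule and Lemma~\ref{lem:amp} give
\[
\|D^s(\lambda_jY)\|\lesssim R^s\,\one\{R\le2^{j+1}\}\le2^{(j+1)(s-\bar\kappa)}R^{\bar\kappa}.
\]
All derivatives of $\lambda_jY$ up to order $s$ have deterministic bounds, so we may differentiate under the expectation. Therefore $\|D^sF_j\|\lesssim2^{j(s-\bar\kappa)}$.

By \eqref{eq:taylor} and \eqref{eq:balance}, both $G_{\delta_j}F_j$ and $G_\delta F_j$ differ from $\nabla F_j$ by $\lesssim\delta^{\beta-1}$ when $j<\ell$. Since $\delta_\ell=\delta$ and $\ell\lesssim1$,
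\[
\|\E d-G_\delta\bar F(\bar u)\|\le\sum_{j<\ell}\|G_{\delta_j}F_j(\bar u)-G_\delta F_j(\bar u)\|\lesssim\delta^{\beta-1}.
\]
Together with \eqref{eq:settle}, this bounds the bias. No smoothness of the last component $F_\ell$ has been used.

For every $j$, the weight $\lambda_j$ vanishes unless $R\ge2^{j-1}$. Markov's inequality gives
\[
\E\|d\|^2\lesssim\sum_{j=0}^\ell\delta_j^{-2}2^{-j\bar\kappa}.
\]
The ratio of consecutive terms is $2^{2(s-\bar\kappa)/(s-1)-\bar\kappa}$, which is at least one because $\bar\kappa\le2s/(s+1)$. The sum is therefore at most $(\ell+1)\delta^{-2}2^{-\ell\bar\kappa}\le4(\ell+1)\delta^{\nu-2}$. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:nonconvex}}\label{app:upper}

Let $z=\kappa$ for A-SFO-D and $z=\nu$ for A-SFO-G. Since $N+1\ge T/(L+1)$, Lemmas~\ref{lem:dir} and~\ref{lem:sgd} give
\[
\E\|\hat u_T-u^\ast\|^2\lesssim\delta^{2\beta-2}+\delta^{z-2}/T=2\,T^{-2\gamma(z)} .
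\]
This proves the theorem.

For the corollary, let $\epsilon:=\mu r^2/100$ and fix a finite $(\epsilon/M)$-net of $\U$. Spend half of the horizon on equally many episodes at each net point, and average their final measurements. Each measurement has conditional bias at most $MT^{-2}$ and bounded conditional variance. By Chebyshev's inequality for martingale differences, all averages are within $\epsilon$ of $F$, except with probability $\lesssim1/T$.

On this event, the net point $u^\circ$ with the smallest average satisfies $F(u^\circ)\le\min_\U F+3\epsilon$. It is therefore within $r/4$ of some $u^\ast\in\U^\ast$. The set $\{u\in\U:\|u-u^\circ\|\le r/2\}$ contains $u^\ast$, and $F$ is $\mu$-strongly convex on it. Apply Theorem~\ref{thm:upper} on this set for the remaining steps. The exceptional event contributes $\lesssim1/T$ to the expected error. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

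\emph{Step 1 (upper bounds).} Theorem~\ref{thm:upper} covers \textsf{gain} and \textsf{hyb}, and a \textsf{full} controller can run A-SFO-D. For \textsf{probe}, take $d=yK(\xi)/\delta$ with $\delta=T^{-1/(2\beta)}$. By \eqref{eq:settle}, Lemma~\ref{lem:sgd} applies with $B\lesssim\delta^{\beta-1}$ and $V\lesssim\delta^{-2}$.

For \textsf{lin} with $\kappa>1$, take $d=\chi(R/\Lambda)W(\xi)\nabla Y$ with $\delta=1/T$ and $\Lambda=T^{1/\kappa}$. By \eqref{eq:ibp}, \eqref{eq:settle} and Lemma~\ref{lem:amp},
\[
B\lesssim T^{-1}+\E[R\,\one\{R\ge\Lambda\}]\lesssim\Lambda^{1-\kappa},\qquad V\lesssim\Lambda^{2-\kappa}.
\]
Lemma~\ref{lem:sgd} gives the exponent $1-1/\kappa$. A \textsf{split} controller runs the better of these two methods.

\emph{Step 2 (reduction to two plants).} We use Le Cam's two-point method. We also use the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$ between the total variation distance and the Kullback--Leibler and chi-square divergences \cite[Ch.~2]{tsybakov}. The controller's randomness is counted as part of its observations.

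Each pair of plants below is indexed by $\theta=\pm1$, has a scalar state with $x_0=0$, and has mean cost
\begin{equation}\label{eq:pair}
F_\theta(u)=\tfrac12\|u\|^2+\theta g(u^1),\qquad |g^{(m)}|\le\tfrac12\ \ (1\le m\le\beta),\qquad\varepsilon:=g'(0)>0,
\end{equation}
where $u^1$ is the first input. Assumption~\ref{ass:cost} then holds for large $M$. The first coordinate of the minimizer has sign $-\theta$ and magnitude at least $2\varepsilon/3$. By the triangle inequality, the two expected errors sum to at least $(4\varepsilon/3)(1-\mathrm{TV})$, where $\mathrm{TV}$ is the distance between the two observation laws. Thus
\begin{equation}\label{eq:lecam}
\mathrm{TV}\le\tfrac12\ \text{ for every controller}\quad\Longrightarrow\quad\mathcal E_T\ge\varepsilon/3 .
\end{equation}

The inflow always contains a counter $n_k\in\{0,\dots,\tau\}$ with $\tau\ge1$, started at $n_0=0$. From $n<\tau$ it moves to $n+1$ with probability $q$, and to $0$ otherwise. From $\tau$ it moves to $0$. Hence $\Prob(n_k=\tau)\le q^\tau$ for all $k$, and the stationary probability $\pi$ of the value $\tau$ satisfies $(1-q)q^\tau\le\pi\le q^\tau$.

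In all constructions, a visit to $0$ erases the memory of the inflow, and one step later that of the state. A run from any initial condition can be coupled with a stationary run so that both counters reset together with probability at least $1-q$ at each step. This gives $|\E J(x_t,u,w_t)-F(u)|\le2\sup|J|\,q^{t-1}$. Assumption~\ref{ass:system}(iii) therefore holds for $\rho\ge q$ and large $M$, uniformly in $\tau$.

\emph{Step 3 (pattern \textsf{full}).} Let $q:=2^{-\kappa}$ and
\begin{equation}\label{eq:linear}
x_{k+1}=\begin{cases}2u_k^1,&n_k=0,\\2x_k,&n_k\ge1,\end{cases}\qquad a_k=2\cdot\one\{n_k\ge1\}.
\end{equation}
From any initial condition, $\E(a_0\cdots a_{t-1})^\kappa\le2^{\kappa t}q^{t-1}\le4$. When $n_k=\tau$, the state is $x_k=2^\tau u^1_{k-\tau}$.

Put $h:=2^{-\tau}$ and $b:=h^{\beta-\kappa}/2$. Add to the inflow a coordinate $\varsigma_k$, which is $0$ if $n_k<\tau$ and is a fresh random sign with mean $\theta b$ if $n_k=\tau$. Let $J:=\frac12\|u\|^2+\varsigma\sin x$. Assumption~\ref{ass:system} holds uniformly in $\tau$. Moreover, \eqref{eq:pair} holds with $g(z)=\pi b\sin(z/h)$ and $\varepsilon\ge(1-q)h^{\beta-1}/2$.

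The functions $f,J,a$ do not depend on $\theta$, so only the signs carry information. Each sign contributes $b\log\frac{1+b}{1-b}\le4b^2$ to the divergence. Hence $\mathrm{KL}\le4Tq^\tau b^2=Th^{2\beta-\kappa}$. Choose the smallest $\tau$ for which this is at most $1/2$. Then \eqref{eq:lecam} gives the exponent $\gamma(\kappa)$ for \textsf{full}, and therefore also for \textsf{hyb}.

\emph{Step 4 (pattern \textsf{gain}).} Keep \eqref{eq:linear}, with inflow $w_k=n_k$. Put $\nu':=\kappa(s-\beta)/(s-\kappa)$ and
\[
h:=(4T)^{-1/(2\beta-\nu')},\qquad
\tau:=\max\Big\{1,\Big\lceil\frac{s-\beta}{s-\kappa}\log_2\frac1h\Big\rceil\Big\},\qquad
b:=\tfrac12h^\beta2^{\kappa\tau}.
\]
Let
\[
J:=\tfrac12\|u\|^2+\theta b\,\one\{n=\tau\}\sin\frac{x}{2^\tau h}.
\]
Since $2^{\kappa\tau}\le4h^{-\nu'}$ and $\nu'\le\kappa<\beta$, we have $b\le2$. Also, $b(2^\tau h)^{-s}=\frac12h^{\beta-s}2^{-\tau(s-\kappa)}\le\frac12$. The derivatives of the sine term of orders $0,\dots,s$ are thus bounded by $2$, and Assumption~\ref{ass:system} holds uniformly in $T$. Again \eqref{eq:pair} holds with $g(z)=\pi b\sin(z/h)$ and $\varepsilon\ge(1-q)h^{\beta-1}/2$.

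Reveal the state and inflow to the controller as well. The two conditional laws of $y_k$ differ only when $n_k=\tau$, and then their means differ by at most $2b$. The chain rule gives $\mathrm{KL}\le2Tq^\tau b^2\le2Th^{2\beta-\nu'}=1/2$. By \eqref{eq:lecam}, $\mathcal E_T\ge c_\ast T^{-\gamma(\nu')}$.

If $\kappa\le2s/(s+1)$, then $\nu'=\nu$ and we are done. Otherwise, use the same construction with $s$ in place of $\beta$. These plants still satisfy Assumption~\ref{ass:cost} for the original $\beta$, and they give the exponent $(s-1)/(2s)$. This equals $\gamma(\nu)$, because in this case $\nu=2(s-\beta)/(s-1)$.

\emph{Step 5 (a saturating plant).} For the remaining patterns, assume first that $\kappa>1$, and let $q:=8^{1-\kappa}$. Let $\sigma$ be a smooth odd function with $\sigma(z)=z$ on $[-1,1]$, with $0<\sigma'\le1$ on $(-2,2)$, and constant on $[2,\infty)$. For $|\omega|\le1/2$,
\begin{equation}\label{eq:semigroup}
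\sigma(8(\sigma(z)-\omega))=\sigma(8(z-\omega)).
\end{equation}
Indeed, this is trivial for $|z|\le1$, and otherwise both sides are saturated with the sign of $z$.

Let $(\omega_k)$ be i.i.d.\ uniform on $[-1/2,1/2]$ and independent of the counter. The inflow is $w_k=(n_k,\omega_k,\zeta_k)$, where $\zeta_k:=8\omega_k$ if $n_k=0$, and $\zeta_k:=\zeta_{k-1}+8^{1-n_k}\omega_k$ otherwise. The plant is
\[
x_{k+1}=\begin{cases}u_k^1-8\omega_k,&n_k=0,\\ \sigma(8(x_k-\omega_k)),&n_k\ge1,\end{cases}
\qquad a_k=8\,\chi(4|x_k-\omega_k|)\,\one\{n_k\ge1\}.
\]
The function $a$ is smooth in $x$, dominates $|\nabla_xf|$, and vanishes unless $|x|<1$.

To check Assumption~\ref{ass:system}(ii), fix any $(x_0,w_0)$ and $t\ge3$. A nonzero product $a_0\cdots a_{t-1}$ requires $n_1,\dots,n_{t-1}\ge1$, which has probability at most $q^{t-1}$. It also requires $|x_{t-1}|<1$. On the first event, \eqref{eq:semigroup} gives $x_{t-1}=\sigma(8^{t-2}(x_1-\omega_1)+Z)$, where $Z$ depends only on $\omega_2,\dots,\omega_{t-2}$. Integrating over $\omega_1$ bounds the conditional probability of the second event by $2\cdot8^{2-t}$. Hence
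\[
\E(a_0\cdots a_{t-1})^\kappa\le8^{\kappa t}q^{t-1}\cdot2\cdot8^{2-t}=128/q .
\]
For $t\le2$ the moment is at most $8^4$.

By \eqref{eq:semigroup} and induction on the counter,
\begin{equation}\label{eq:readout}
\sigma(8(x_k-\omega_k))=\sigma\big(8^\tau(u^1_{k-\tau}-\zeta_k)\big)\qquad\text{when }n_k=\tau .
\end{equation}
Given the counter sequence, the values of $\zeta_k$ at these times are i.i.d. Each is a uniform variable on $[-4,4]$ plus an independent term of magnitude less than one. Their density is therefore at most $1/8$, and equals $1/8$ on $[-3,3]$.

Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(z)=z$ on $[-1/2,1/2]$. For $4\cdot8^{-\tau}\le h\le1$ and a small constant $c>0$, define
\[
b:=c\min\{1,\,h^{\beta-1}q^{-\tau}\},\qquad
J:=\tfrac12\|u\|^2+\theta b\,\one\{n=\tau\}\,\psi'(\zeta/h)\,\sigma(8(x-\omega)).
\]
Assumption~\ref{ass:system} holds uniformly in $h$ and $\tau$. By \eqref{eq:readout} and integration by parts, the mean cost has the form \eqref{eq:pair} with
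\[
g(z)=\frac{\pi bh}{8}\int_{-2}^2\psi\Big(\frac{z-8^{-\tau}t}{h}\Big)\sigma'(t)\,dt .
\]
For $1\le m\le\beta$ and small $c$, we have $|g^{(m)}|\le Cq^\tau bh^{1-m}\le Cc\le1/2$. Since $2\cdot8^{-\tau}\le h/2$,
\begin{equation}\label{eq:eps}
\varepsilon=\frac{\pi b\,\sigma(2)}4\ge\frac{c(1-q)}4\min\{q^\tau,h^{\beta-1}\}.
\end{equation}

\emph{Step 6 (what each kind of data reveals).} We compare each plant of Step 5 with the \emph{null plant}, obtained by setting $\theta=0$.

The \textsf{lin} data of the two plants agree until the first time $k$ with $n_k=\tau$ and $|8(x_k-\omega_k)|<2$. By \eqref{eq:readout}, the latter condition is equivalent to $|u^1_{k-\tau}-\zeta_k|<2\cdot8^{-\tau}$. The input $u_{k-\tau}$ is chosen before $\omega_{k-\tau},\dots,\omega_k$ and the last $\tau$ counter moves affect any observation. For each $k$, the event thus has probability at most $q^\tau8^{-\tau}/2$. Coupling the two runs gives
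\begin{equation}\label{eq:tvlin}
\mathrm{TV}\le T\,8^{-\kappa\tau}/2\qquad\text{for \textsf{lin} data}.
\end{equation}

For the \textsf{probe} data, assume $4\tau q^\tau\le1$ and let $\iota_k:=\one\{n_k=\tau\}$. We claim that
\begin{equation}\label{eq:hazard}
\Prob(\iota_k=1\mid\iota_0,\dots,\iota_{k-1})\le2q^\tau .
\end{equation}
The left-hand side is zero if $k<\tau$ or if one of the preceding $\tau$ indicators equals one. Otherwise, induction on $k$ shows that it equals
\[
\frac{\Prob(\iota_k=1\mid\iota_j,\ j<k-\tau)}{\Prob(\iota_{k-\tau}=\dots=\iota_{k-1}=0\mid\iota_j,\ j<k-\tau)}
\le\frac{q^\tau}{(1-2q^\tau)^\tau}\le2q^\tau .
\]

Write $y_k=\frac12\|u_k\|^2+X_k+e_k$. Then $|X_k|\le Cb\le1$ for small $c$, and $X_k=0$ unless $\iota_k=1$ and $|\zeta_k|\le h$. Condition on the controller's randomness, the earlier measurements and the earlier indicators. The earlier measurements depend on the inflow only through those indicators and the values of $\zeta$ at earlier visits to $\tau$. By \eqref{eq:hazard} and the density bound, the conditional probability of $X_k\ne0$ is at most $q^\tau h/2$.

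Let $X_k'$ be a conditionally independent copy of $X_k$. The chi-square divergence of the conditional law of $X_k+e_k$ from the standard Gaussian law is
\[
\E\,e^{X_kX_k'}-1\le(q^\tau h/2)^2\big(e^{C^2b^2}-1\big)\le C'c^2h^{2\beta}.
\]
By convexity, removing the conditioning on the indicators cannot increase the expected Kullback--Leibler divergence. The chain rule and Pinsker's inequality now give, for small $c$,
\begin{equation}\label{eq:tvprobe}
\mathrm{TV}\le\sqrt{Th^{2\beta}}\,/\,8\qquad\text{for \textsf{probe} data}.
\end{equation}

For \textsf{split}, first replace the copy that supplies derivatives by the null plant. The argument for \eqref{eq:tvlin} still applies, because the other copy has an independent inflow. Then replace the other copy, treating the null copy as part of the controller's randomness, so that \eqref{eq:tvprobe} applies. The total distance to the null experiment is at most the sum of the two bounds.

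\emph{Step 7 (choice of parameters).} Let $h_T:=T^{-1/(2\beta)}$, and let $\tau_T$ be the smallest integer with $8^{\kappa\tau_T}\ge4T$. Then $q^{\tau_T}$ has order $T^{-(1-1/\kappa)}$. We make the following choices.
\begin{itemize}
\item For \textsf{lin}, take $h=1$ and $\tau=\tau_T$.
\item For \textsf{probe}, take $h=h_T$ and the smallest $\tau$ with $4\cdot8^{-\tau}\le h$. Then $q^\tau$ has order $h^{\kappa-1}\ge h^{\beta-1}$.
\item For \textsf{split}, take $h=h_T$ and $\tau=\tau_T$. The condition $4\cdot8^{-\tau}\le h$ holds for large $T$, since $\kappa<2\beta$.
\end{itemize}
In each case $\tau\to\infty$, so $4\tau q^\tau\le1$ for large $T$. By Step 6, both observation laws are within $1/4$ of the null law, and hence within $1/2$ of each other. Now \eqref{eq:lecam} and \eqref{eq:eps} give the three stated exponents.

Finally, let $\kappa\le1$. By Jensen's inequality, a plant that satisfies Assumption~\ref{ass:system} with an order $\kappa'\in(1,2)$ also satisfies it with order $\kappa$. The choice $\kappa'=4/3$ has $1-1/\kappa'=1/4\le\gamma(0)$, which proves the lower bounds for \textsf{probe} and \textsf{split}. A choice with $1-1/\kappa'\le\gamma'$ proves the last assertion of the theorem. \hfill$\blacksquare$

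\end{document}
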